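\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}

\title{Paying the Shapley Value Without Computing It:\\Voluntary Entry and Priority Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Paying each of $n$ entrants her marginal contribution delivers the Shapley value on average and requires only $n$ coalition values, but it can reward delay. We ask whether a flow that makes immediate entry optimal can also be run without computing the Shapley value. The designer may query any coalition. Her payments must be nonnegative, go to players who have entered, exhaust each transition's surplus, and depend on the entry history only through the current transition. Every deterministic procedure needs $\Omega(2^n/n^{5/2})$ queries on the class of monotone simple games. A randomized procedure needs $O(n^3\log n)$ on that class, and it extends to all monotone integer-valued games in time polynomial in $n$ and the number of digits of the total worth. These costs are expectations over the designer's lottery and a uniformly random entry order. Expected payoffs equal the Shapley value exactly, and under no outcome of the lottery can a player gain by delay. In monotone convex games, $O(n^2)$ queries suffice without a lottery.
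\end{abstract}

\section{Introduction}

The Shapley value is hard to compute but easy to pay. Computing it is \#P-hard even in weighted voting games \citep{DP}. To pay it, a designer admits the players in random order and hands each the surplus created by her arrival \citep{Shapley1953}. The designer evaluates $n$ coalitions and never learns the allocation, yet every player's expected payoff is exactly right.

\citet{Lim} calls this rule the Shapley flow and shows that players may refuse to follow it, because a player whose contribution grows with the coalition prefers to wait. He repairs the flow by rearranging payments across transitions. The repair takes the Shapley allocation as an input, and its canonical version solves a program on the entire coalition lattice. Voluntary entry is thus obtained by giving up the feature that made random-order payment practical.

We ask whether that sacrifice is necessary. How much must a designer learn about a game in order to run a voluntary flow that pays the Shapley value? If she can fine players, a large charge on the last entrant settles the matter. We therefore study monotone games under limited liability: each transition's surplus must be divided at once, in nonnegative amounts, among the players present.

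The answer depends on whether the designer can use a lottery. Without one, she needs exponentially many coalition values, even in simple games. The difficulty arises when a veto player enters last. Voluntary entry forces the designer to pass part of that player's contribution to someone else, and a small number of queries cannot certify that the recipient deserves it.

With a lottery, expected polynomial time suffices in every monotone integer-valued game, where the expectation also covers the entry order. The designer draws a ranking of the players and pays new surplus to the highest-ranked player present. No ranking rewards delay, so the task is to draw one from a distribution that yields exactly the Shapley value. We do this with a token that is passed, in simulated entry orders, to the pivotal player. A stationary holder of the token receives the top rank and is removed, and the process repeats.

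Lower ranks are expensive to fill, since the simulation must wait for orders in which no ranked player arrives in time. They are also rarely consulted. In a simple game, the probability that a rank is needed equals the probability that a simulated order is usable, and the two effects cancel. For general integer worths we use several rankings and assign units of surplus to them at random, in a way that preserves this cancellation up to a constant.

Convex games, in which the Shapley flow fails most sharply, turn out to be inexpensive to repair. For monotone convex games we give a deterministic rule that uses only marginal contributions to the current coalition.

\subsection{Related literature}

We adopt the flows, entry protocol, and voluntariness criterion of \citet{Lim}. He implements every efficient allocation with signed payments and gives a sufficient condition for a nonnegative voluntary flow to exist. He does not consider the information required to run a flow.

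The closest other work concerns incentives for early arrival. \citet{Ge2024} seek rules with nondecreasing shares that pay the Shapley value on average and never reward delay. They characterize the simple games that admit such a rule, and they treat general games by decomposition into simple ones, as we do. \citet{Ge2025} refine their rule, \citet{Aziz} study further participation requirements, and \citet{Zhang} solve the cost-sharing version. The designer in this literature sees only the subgame of players who have arrived, and the three-player glove game is then already unsolvable. Our designer, like Lim's, knows the player set and can evaluate coalitions containing absent players. We show that polynomially many such evaluations, in expectation, remove the obstruction in all monotone integer-valued games. For convex games, a cheap randomized solution follows from the population-monotonic marginal vectors of \citet{Sprumont}. Our rule for that class is deterministic.

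Lotteries over rankings are a classical device. The law of any selection from a random finite set is a mixture of the laws induced by rankings \citep{Dempster,Shapley1971}, and hierarchical rules play a similar role in auctions \citep{Border}. The existence of a suitable lottery follows from this fact. Our contribution is to draw from one exactly, at polynomial expected cost, when neither the target allocation nor the payoffs of any ranking are known. The aim of replacing estimation by exact sampling is shared with \citet{Dughmi}.

Markov chains that move toward the winner of a comparison are used in rank aggregation \citep{Negahban}. \citet{Fotakis} sample such chains exactly by coupling from the past \citep{PW}, at a cost that depends on the comparison graph. We use the same sampling method. The recursion that turns stationary draws into a fair ranking, and the cost bounds that hold uniformly over games, appear to be new.

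Finally, \citet{Bachrach} compare deterministic and randomized query algorithms for approximating power indices. Our lower bound uses the standard device of altering unqueried coalitions. It does not follow from the hardness of computing the value, since the Shapley flow pays that value with $n$ queries.

\subsection{Organization}

Section~\ref{sec:model} defines procedures and priority flows. Section~\ref{sec:cost} states the main theorem and treats convex games. Section~\ref{sec:ranking} constructs the lottery, and Section~\ref{sec:integer} extends it from simple games to integer worths. Section~\ref{sec:conclusion} discusses what remains open. The appendix contains the proofs.

\section{Payment flows and the procedures that run them}
\label{sec:model}

Let $N=\{1,\ldots,n\}$ with $n\ge2$. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. All games satisfy $v(\varnothing)=0$ and are \emph{monotone}: $v(S)\le v(T)$ whenever $S\subseteq T$. A game is \emph{simple} if it takes values in $\{0,1\}$ and $v(N)=1$. It is \emph{convex} if $v(S+i)-v(S)$ is nondecreasing in $S\subseteq N-i$. The Shapley value $\phi_i(v)$ is the expected marginal contribution of $i$ to her predecessors in a uniformly random order.

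A \emph{flow} $\mathbf f$ specifies a payment $f_i(S,S+j)$ to each player $i$ on each edge $(S,S+j)$, $j\notin S$. Its allocation $\phi_{\mathbf f}$ is the vector of expected total payments along a uniformly random order.

In the entry protocol, nature repeatedly selects a uniformly random outsider. Unless she is the last one, she may defer, in which case a uniformly random other outsider enters. A flow is \emph{voluntary} if accepting is optimal at every state when all other players accept. We use Proposition~1 of \citet{Lim}: a flow is voluntary if and only if, at every state, accepting is at least as good as deferring once and accepting thereafter. In that case a player's optimal expected payoff from the empty coalition is her coordinate of $\phi_{\mathbf f}$. The conditions are linear in $\mathbf f$.

\begin{definition*}[Admissible flow]
A flow is \emph{admissible} for $v$ if it is voluntary and, on every edge $(S,T)$,
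\[
f_i(S,T)\ge0\ \ (i\in N),\qquad
f_i(S,T)=0\ \ (i\notin T),\qquad
\sum_{i\in N}f_i(S,T)=v(T)-v(S).
\]
These conditions are nonnegativity, locality, and budget balance.
\end{definition*}

A \emph{procedure} is an algorithm that knows $N$, may query $v(S)$ for any $S$, and has a random tape independent of the entry order. It observes the entrants one at a time and makes each transition's payments before seeing the next. For a given game and almost every tape, these payments must depend only on the current edge, so that they form a flow. A \emph{deterministic} procedure does not use its tape.

\begin{definition*}[Implementation and cost]
A procedure \emph{implements the Shapley value} on a class of games if, for each $v$ in the class, its flow $\mathbf f$ is almost surely admissible and $\E[\phi_{\mathbf f}]=\phi(v)$. Its \emph{cost} on $v$ is the expected number of queries, taken over the tape and a uniformly random entry order.
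\end{definition*}

Because admissibility is required of the realized flow, entry remains voluntary if the players know both the game and the tape.

For a ranking $\rho$ of $N$, the \emph{priority flow} $\mathbf f^{v,\rho}$ pays the whole surplus $v(T)-v(S)$ on each edge $(S,T)$ to the highest-ranked member of $T$.

\begin{proposition}[Priority flows are voluntary]
\label{prop:priority}
Suppose a local flow satisfies
\begin{equation}
f_i(S,S+i)+f_i(S+i,S+i+j)\ge f_i(S+j,S+i+j)
\label{eq:exchange}
\end{equation}
for all $S$ and distinct $i,j\notin S$. Then, for every fixed order of the other players, a player's total payment is nonincreasing in her position, and the flow is voluntary. Every priority flow of a monotone game satisfies \eqref{eq:exchange} and is admissible.
\end{proposition}

\section{What it costs to run a voluntary flow}
\label{sec:cost}

Any two of voluntariness, nonnegativity, and the Shapley target can be met by a local, budget-balanced flow using $n$ queries. The Shapley flow gives up only the first, and a fixed priority flow gives up only the third.

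To give up only nonnegativity, start from the Shapley flow and have the last entrant pay $v(N)$ to each other player. These transfers have mean zero. A player who accepts before the last position obtains at least $v(N)$. One who defers ends up last with probability at least $1/(n-1)$, so she expects at most $2v(N)-nv(N)/(n-1)\le v(N)$.

When all three requirements are imposed, randomization becomes decisive.

\begin{theorem}[Cheap with a lottery, expensive without one]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item There is a randomized procedure that implements the Shapley value on simple games at cost $O(n^3\log n)$.
\item There is a randomized procedure that implements the Shapley value on all monotone integer-valued games at cost
\[
O\bigl(n^5\log n\cdot\log(2+v(N))\bigr).
\]
\item For $n\ge3$, every deterministic procedure that implements the Shapley value on all simple games has, on some simple game, cost at least
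\[
\frac1{2n^2}\binom{n-1}{\lfloor n/2\rfloor}=\Omega\bigl(2^n/n^{5/2}\bigr).
\]
\end{enumerate}
The procedures in parts 1 and 2 have expected running time polynomial in $n$ and $\log(2+v(N))$, and their realized flows satisfy \eqref{eq:exchange}.
\end{theorem}

The lower bound allows arbitrary fractional payments. It also shows that a small lottery is not enough. A procedure whose tape has $b$ fair bits can be made deterministic by running all $2^b$ tapes and averaging the payments. Polynomial cost on simple games therefore requires $b\ge n-O(\log n)$.

\subsection{Convex games need no lottery}

The hard game in part 3 has a veto player whose partners are substitutes for one another. With complementarity alone, the designer can work inside the current coalition.

For $i\in T$, let $m_i(T):=v(T)-v(T-i)$. Divide a circle of circumference $\sum_{i\in T}m_i(T)$ into consecutive arcs $A_i$ of lengths $m_i(T)$, in order of the players' indices. Let $A_j'$ be $A_j$ rotated by half a turn, and write $|\cdot|$ for length. Define
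\begin{equation}
f_i(T-j,T):=|A_i\cap A_j'|\qquad(i,j\in T).
\label{eq:circle}
\end{equation}
Outsiders receive zero, as does everyone if the circumference is zero.

\begin{proposition}[Convex games]
\label{prop:convex}
The flow \eqref{eq:circle} implements the Shapley value on all real-valued monotone convex games. It can be run deterministically with at most $n(n+1)/2$ queries, each involving only players who have entered.
\end{proposition}

The edges into $T$ are equally likely, so the members of $T$ can exchange claims across them without altering expected payoffs. This observation also underlies the sharing among critical players in \citet{Ge2024}. The half turn leaves each entrant as little of her own claim as possible.

\section{Drawing the ranking}
\label{sec:ranking}

Let $(T,J)$ be a random pair with $J\in T\subseteq N$. In a simple game, $T$ will be the first winning coalition of a random order and $J$ its pivotal member, so that $\P(J=i)=\phi_i(v)$. We want a random ranking, independent of $T$, whose highest member in $T$ has the same law as $J$.

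For $B\subseteq N$, put $p(B):=\P(T\subseteq B)$. If $p(B)>0$, the \emph{token chain} on $B$ moves as follows. Draw a fresh pair $(T,J)$ conditional on $T\subseteq B$. If the holder of the token belongs to $T$, she passes it to $J$. Otherwise she keeps it.

\begin{definition*}[Token lottery]
Fix a stationary distribution $\mu_B$ of each token chain, and begin with $B=N$. While $p(B)>0$, draw $h$ from $\mu_B$, give her the highest unfilled rank, and replace $B$ by $B-h$. Each such draw is a \emph{step}. Once $p(B)=0$, rank the remaining players by index.
\end{definition*}

\begin{proposition}[The token lottery is fair]
\label{prop:token}
Let $\rho$ be drawn by the token lottery, independently of $(T,J)$. The highest-ranked member of $T$ has the same distribution as $J$.
\end{proposition}

A player who is given the top rank collects prizes that would have gone to the pivot. A player who is not given it may lose her own pivotal prizes. Stationarity says that these gains and losses balance for every player. The prizes left untouched form a problem of the same kind with one player fewer.

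To sample the lottery, we use the structure of entry orders. Call an integer-valued game $u$ \emph{basic} if $M:=u(N)\ge1$ and every singleton has worth $0$ or $M$. Every simple game is basic. For a \emph{level} $\theta\in\{1,\ldots,M\}$, let $T_\theta$ be the shortest initial segment of a uniformly random order with worth at least $\theta$, and let $J_\theta$ be its last member. An entrant's marginal contribution counts the levels at which she is pivotal, so
\begin{equation}
\phi_i(u)=\sum_{\theta=1}^M\P(J_\theta=i).
\label{eq:levels}
\end{equation}

Let $D:=\{i:u(\{i\})=M\}$. A member of $D$ who belongs to $T_\theta$ is its pivot, so she never loses the token. The point mass on her is therefore stationary. We use this freedom to rank the members of $D$ first, by index, without any sampling.

\begin{proposition}[Exact stationary draws]
\label{prop:cftp}
Let $u$ be basic, and let $(T,J)=(T_\theta,J_\theta)$, where $\theta$ has any distribution independent of the order. Suppose $B\subseteq N\setminus D$ and $p(B)>0$. An exact stationary draw of the token chain on $B$ can be obtained from independent samples of $(T,J)$ conditional on $T\subseteq B$, using at most $(n-1)^2$ of them in expectation.
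\end{proposition}

A conditional sample takes $1/p(B)$ simulated orders on average, which may be exponentially many. In a simple game, however, the designer needs the step at $B$ only if the actual first winning coalition lies inside $B$. That event has probability $p(B)$. If she performs steps only on demand, each rank costs at most $(n-1)^2$ simulated orders in expectation.

\subsection{The glove game}

Let $n=3$, and let the winning coalitions be $\{1,2\}$, $\{1,3\}$, and $N$. The pair $(T,J)$ equals $(N,1)$ with probability $1/3$, and equals each of
\[
(\{1,2\},1),\quad(\{1,2\},2),\quad(\{1,3\},1),\quad(\{1,3\},3)
\]
with probability $1/6$. The token moves from player 1 to each other player with probability $1/6$ and returns with probability $1/2$. Hence $\mu_N=(3/5,1/5,1/5)$.

If player 1 is ranked first, she always receives the prize. If player 2 is ranked first, she receives it with probability $2/3$. Players 1 and 3 are then equally likely to be ranked second and collect the remaining $1/3$. The case of player 3 is symmetric. Thus player 1 expects
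\[
\frac35+\frac25\cdot\frac12\cdot\frac13=\frac23,
\]
and the allocation is the Shapley value $(2/3,1/6,1/6)$. For comparison, the nonnegative equal-residual rule of \citet{Lim} gives player 1 only $12/23$.

\subsection{Why the ranking is drawn on demand}

The tape determines the whole ranking before anyone enters, although the designer usually computes only part of it. No Shapley-fair lottery over rankings avoids this feature at polynomial cost.

\begin{proposition}[Complete rankings are expensive]
\label{prop:advance}
Let $n=100c$ for a positive integer $c$. Suppose a randomized query algorithm outputs, for every simple game $v$, a complete ranking $\rho$ with $\E[\phi_{\mathbf f^{v,\rho}}]=\phi(v)$. On some simple game it makes at least $2^c/5$ queries in expectation.
\end{proposition}

\section{From simple games to integer worths}
\label{sec:integer}

Let $v$ be monotone and integer-valued, and let $0=a_0<\cdots<a_L=v(N)$ list the distinct numbers among $0$, $v(N)$, and the singleton worths. Then
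\begin{equation}
v=\sum_{\ell=1}^L\bigl(\min\{v,a_\ell\}-\min\{v,a_{\ell-1}\}\bigr)
\label{eq:bands}
\end{equation}
is a sum of at most $n+1$ basic games. Flows and Shapley values add, so it suffices to treat one basic game $u$ with $u(N)=M$.

A separate ranking for each level would give a cost proportional to $M$. A single ranking for all levels would lose the cancellation, because a step may be needed often at low levels while the simulation mostly draws high ones. We therefore group the levels into slowly growing blocks and shift the assignment of blocks to rankings at random.

Partition the positive integers into consecutive blocks $I_0,I_1,\ldots$ of sizes
\[
w_r:=2^{\lfloor r/n\rfloor},
\]
and let $I_R$ contain $M$. Draw one shift $\xi$ with $\P(\xi=s)=2^{-s-1}$ for $s\ge0$. The levels in $I_r$ are assigned to ranking number $r+\xi$. A level $\theta\in I_r$ is thus assigned to ranking $k$ with probability
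\[
\omega_k(\theta):=
\begin{cases}
2^{r-k-1},&r\le k,\\
0,&r>k.
\end{cases}
\]
For each $k\ge0$, let $\rho_k$ come from the token lottery for $(T_\theta,J_\theta)$, with $\theta$ drawn from $\{1,\ldots,M\}$ in proportion to $\omega_k$. These rankings are independent of $\xi$. When the coalition's worth first reaches or passes a level $\theta\in I_r$, one unit is paid to the player present who is highest in $\rho_{r+\xi}$.

Consider the step of $\rho_k$ at a set $B\subseteq N\setminus D$ with $u(B)\ge1$. To obtain a conditional sample, the designer draws $\theta$ from $\{1,\ldots,u(B)\}$ in proportion to $\omega_k$, simulates an order, and accepts if $T_\theta\subseteq B$. Omitting the levels above $u(B)$ does not affect the conditional law, since they are never accepted. Let $\alpha_k(B)$ be the acceptance probability. Let $\beta_k(B)$ be the probability, over $\xi$ and the actual entry order, that $T_\theta\subseteq B$ for some level $\theta\le M$ assigned to ranking $k$. The step is needed only in that event.

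\begin{proposition}[Expensive steps are rarely needed]
\label{prop:ratio}
For every $k\ge0$ and every $B\subseteq N\setminus D$ with $u(B)\ge1$,
\[
\frac{\beta_k(B)}{\alpha_k(B)}\le\min\{6,\,2^{R+n-k}\}.
\]
\end{proposition}

If $B$ often reaches the first level of a block, it reaches every level of the preceding block at least as often. That preceding block has comparable weight in the simulation. The comparison weakens for blocks more than $n$ places below $k$, but those are assigned to ranking $k$ with total probability below $2^{-n}$.

\section{Conclusion}
\label{sec:conclusion}

Voluntary entry and limited liability are compatible with paying the Shapley value without computing it. In monotone integer-valued games, a lottery over priority rules does so exactly in expected polynomial time. Without a lottery, a flow with the same properties requires exponentially many queries already on simple games.

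Three restrictions in these results suggest further work. Our upper bound depends on the number of digits of $v(N)$, and we do not know whether a bound polynomial in $n$ alone holds for real-valued games. It also averages over entry orders. Proposition~\ref{prop:advance} rules out computing a fair ranking in advance, but leaves open whether some other procedure is fast on every order. Finally, the deterministic lower bound concerns flows. It does not cover rules whose payments depend on the order in which the incumbents arrived, which might use that order as a source of randomness.

\appendix
\section{Proofs and calculations}

\subsection{Proof of Proposition \ref{prop:priority}}

Suppose $i$ enters at $S$ and $j$ enters next. Exchanging them alters only the two edges between $S$ and $S+i+j$. Locality gives $f_i(S,S+j)=0$, so \eqref{eq:exchange} says that the exchange does not raise $i$'s total payment. Repeated exchanges give monotonicity in her position. Whether she accepts or defers once, the other outsiders enter in a uniformly random relative order. Acceptance puts her ahead of all of them and is therefore at least as good.

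A priority flow is nonnegative, local, and budget-balanced. The right side of \eqref{eq:exchange} vanishes unless $i$ is highest in $S+i+j$. In that case she is also highest in $S+i$, and the left side is
\[
v(S+i+j)-v(S)\ge v(S+i+j)-v(S+j).
\]

\subsection{Proof of Proposition \ref{prop:convex}}

Both $(A_i)_{i\in T}$ and $(A_j')_{j\in T}$ partition the circle. Hence
\[
\sum_{i\in T}f_i(T-j,T)=m_j(T),\qquad
\sum_{j\in T}f_i(T-j,T)=m_i(T).
\]
The first identity is budget balance. The edges into $T$ are equally likely, so the second shows that $i$ has the same expected receipts on these edges as under the Shapley flow. Summing over $T$ gives $\phi_{\mathbf f}=\phi(v)$.

An arc of length $m$ on a circle of circumference $\ell$ meets its half-turn image in length $\max\{0,2m-\ell\}$. An entrant $i$ who completes $T$ therefore receives $\max\{0,e_i(T)\}$, where
\[
e_i(T):=m_i(T)-\sum_{k\in T-i}m_k(T).
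\]
Let $T=S+i+j$. Monotonicity gives
\[
m_i(T)-m_j(T)=v(S+i)-v(S+j)\le m_i(S+i),
\]
and convexity gives $m_k(T)\ge m_k(S+i)$ for $k\in S$. Thus $e_i(T)\le e_i(S+i)$, and $f_i(S+j,T)\le f_i(S,S+i)$. Together with nonnegativity, this proves \eqref{eq:exchange}.

On reaching $T$, the designer needs $v(T)$ and the values $v(T-i)$, one of which she already knows. This takes at most $|T|$ queries, for a total of at most $n(n+1)/2$.

\subsection{Proof of Proposition \ref{prop:token}}

On the event $T\subseteq B$, let $W_B$ be the highest-ranked member of $T$ when the lottery is started from $B$. We show by induction on $|B|$ that
\begin{equation}
\P(T\subseteq B,\ W_B=i)=\P(T\subseteq B,\ J=i)\qquad(i\in B).
\label{eq:induction}
\end{equation}
Both sides vanish if $p(B)=0$. Otherwise, stationarity reads
\[
\mu_B(i)=\mu_B(i)\P(i\notin T\mid T\subseteq B)
+\sum_{h\in B}\mu_B(h)\P(h\in T,\ J=i\mid T\subseteq B),
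\]
or equivalently
\begin{equation}
\mu_B(i)\P(i\in T\subseteq B)=\sum_{h\in B}\mu_B(h)\P(h\in T\subseteq B,\ J=i).
\label{eq:stationary}
\end{equation}
Condition on the first player $h$ drawn. If $h\in T$, then $W_B=h$. If not, then $T\subseteq B-h$ and the induction hypothesis applies. The left side of \eqref{eq:induction} is therefore
\[
\mu_B(i)\P(i\in T\subseteq B)+\sum_{h\in B}\mu_B(h)\P(T\subseteq B-h,\ J=i).
\]
By \eqref{eq:stationary}, this equals $\sum_h\mu_B(h)\P(T\subseteq B,\ J=i)$, which proves \eqref{eq:induction}. Taking $B=N$ gives the proposition.

\subsection{Proof of Proposition \ref{prop:cftp}}

Fix distinct $i,j\in B$, and let $E_{ij}$ be the event that the order begins with $i$ and then $j$. Moving $i,j$ to the front of a uniform order produces a uniform order conditional on $E_{ij}$. For each fixed $\theta$, this move preserves the event $T_\theta\subseteq B$. Indeed, the old $T_\theta$ together with $i,j$ is an initial segment of the new order, lies in $B$, and has worth at least $\theta$. Hence $\P(T\subseteq B\mid E_{ij})\ge p(B)$, and Bayes' rule gives
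\begin{equation}
\P(E_{ij}\mid T\subseteq B)\ge\frac1{n(n-1)}.
\label{eq:front}
\end{equation}
On $E_{ij}$, both players belong to $T$, because $u(\{i\})=0$.

Each conditional sample defines a map $\Phi:B\to B$ that sends $T$ to $J$ and fixes all other players. Let $\Phi_1,\Phi_2,\ldots$ be independent copies. Put a token on every player in $B$ and apply these maps in turn. The events $E_{ij}$ are disjoint. Thus, when $m$ players hold tokens, \eqref{eq:front} shows that the next map reduces their number with probability at least $m(m-1)/(n(n-1))$. The number never increases. The expected time until $\Phi_t\circ\cdots\circ\Phi_1$ is constant is therefore at most
\[
\sum_{m=2}^n\frac{n(n-1)}{m(m-1)}=(n-1)^2.
\]

Following \citet{PW}, compose in the opposite order. Let $\tau$ be the first $t$ at which $\Phi_1\circ\cdots\circ\Phi_t$ is constant, and output its value $H$. For each $t$ the two compositions have the same law, and each stays constant once it is constant. Hence $\E[\tau]\le(n-1)^2$.

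Composing further maps on the right does not change $H$. Thus $H=\Phi_1(H')$, where $H'$ is the output obtained from $\Phi_2,\Phi_3,\ldots$. Since $H'$ has the law of $H$ and is independent of $\Phi_1$, that law is stationary.

\subsection{Proof of Proposition \ref{prop:advance}}

Split $N$ into sets $D$ and $B$ of size $50c$. In the game $v_0$, a coalition wins if it meets $D$ or has at least $25c$ members. For $C\subseteq B$ with $|C|=c$, let $v_C$ also count every superset of $C$ as winning.

In $v_C$, a member of $B\setminus C$ can be pivotal only if the first $25c$ entrants lie in $B$. These players therefore have total Shapley value at most $2^{-25c}$. Let $h$ be the highest-ranked member of $B$ in the output. If $h\notin C$, she is paid whenever she enters first and the members of $C$ come next. This has probability
\[
\frac1{n\binom{n-1}{c}}\ge\frac1{100c\,(100e)^c}\ge2^{-16c}.
\]
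Fairness thus requires $\P(h\notin C)\le2^{-9c}$ on each $v_C$.

Suppose the expected number of queries is at most $q$ on every simple game, and draw $C$ uniformly. By Markov's inequality, the run on $v_C$ ends within $2q$ queries and has $h\in C$ with probability at least $1/2-2^{-9}$.

Compare this with the run on $v_0$ using the same tape, cut off after $2q$ queries. That run is independent of $C$. A query $S$ distinguishes the games only if $C\subseteq S\subseteq B$ and $|S|<25c$, which has probability at most $2^{-c}$. If no query distinguishes them, the runs agree. The player selected by the run on $v_0$ lies in $C$ with probability $1/50$. Consequently,
\[
\frac12-2^{-9}\le2q\,2^{-c}+\frac1{50},
\]
and $q\ge2^c/5$.

\subsection{Proof of Proposition \ref{prop:ratio}}

Write $\alpha=\alpha_k(B)$, $\beta=\beta_k(B)$, and $F(\theta):=\P(T_\theta\subseteq B)$ for $1\le\theta\le M$. The sets $T_\theta$ increase with $\theta$, so $F$ is nonincreasing. It vanishes for $\theta>u(B)$. For $\theta\le u(B)$ it is at least $\binom n{|B|}^{-1}\ge2^{-n}$, since it suffices that the members of $B$ enter first. Also,
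\[
\sum_{\theta\le u(B)}\omega_k(\theta)\le\sum_{r\le k}2^{r-k-1}w_r\le w_k.
\]
Since $\alpha$ is the $\omega_k$-weighted average of $F$ over $\{1,\ldots,u(B)\}$, we obtain
\begin{equation}
\alpha\ge2^{-n},\qquad
\alpha\ge\frac1{w_k}\sum_{\theta=1}^M\omega_k(\theta)F(\theta).
\label{eq:alpha}
\end{equation}

Let $b_r:=\min I_r$. Ranking $k$ receives block $r$ when $\xi=k-r$. Some level of that block has $T_\theta\subseteq B$ exactly when $T_{b_r}\subseteq B$. Hence
\begin{equation}
\beta=\sum_{r=0}^{\min\{k,R\}}2^{r-k-1}F(b_r).
\label{eq:beta}
\end{equation}
In particular, $\beta\le2^{R-k}\le2^{R+n-k}\alpha$.

For the constant bound, divide the terms of \eqref{eq:beta} into three groups. Those with $r\le k-n$ sum to at most $2^{-n}\le\alpha$.

Next, suppose $r>k-n$ and $r\ge1$. Then $w_{r-1}\ge w_k/2$, and $F\ge F(b_r)$ on $I_{r-1}$. Therefore
\[
\sum_{\theta\in I_{r-1}}\omega_k(\theta)F(\theta)
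\ge w_{r-1}2^{r-k-2}F(b_r)
\ge\frac{w_k}4\,2^{r-k-1}F(b_r).
\]
The blocks are disjoint, so by \eqref{eq:alpha} these terms sum to at most $4\alpha$.

The only remaining possibility is $r=0$ with $k<n$. Then $w_k=1$, and the term is $\omega_k(1)F(1)\le\alpha$. Adding the three bounds gives $\beta\le6\alpha$.

\subsection{Proof of Theorem \ref{thm:main}}

In parts 1 and 2, reserve an independent portion of the tape for each shift and for each step of each ranking. Every step terminates almost surely. All rankings are therefore determined by the game and the tape, whether or not they are computed. To find the highest-ranked member of a coalition $T$, the procedure performs the steps in order until some member of $T$ is ranked, reusing steps already performed. Its payments thus depend only on the current edge. For a simulated order and a given level, binary search finds $(T_\theta,J_\theta)$ with at most $\lceil\log_2n\rceil$ queries.

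\paragraph{Simple games.}
Query the singletons to find $D$, and run the priority flow of the token lottery for $(T_1,J_1)$. Propositions~\ref{prop:priority} and~\ref{prop:token} give admissibility and the Shapley allocation.

Fix a rank below those of $D$, and condition on the set $B$ remaining before that rank is filled. This set is independent of the actual entry order and of the tape for the current step. The step is performed with probability $p(B)$. If $p(B)>0$, Proposition~\ref{prop:cftp} and Wald's identity show that it uses at most $(n-1)^2/p(B)$ simulated orders in expectation. Summing over ranks, and counting the singletons and the actual path, bounds the cost by
\[
2n+n(n-1)^2\lceil\log_2n\rceil.
\]

\paragraph{Integer-valued games.}
Query $v(N)$ and the singletons, and apply the construction of Section~\ref{sec:integer} to each basic game $u$ in \eqref{eq:bands}. A query to $u$ takes one query to $v$. For a fixed tape, the flow for $u$ is a sum of priority flows of the simple games $\mathbf 1\{u\ge\theta\}$, $1\le\theta\le M$. It therefore satisfies \eqref{eq:exchange} and is admissible.

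The shift, the rankings, and the actual order are independent. Player $i$'s expected payment is consequently
\begin{align*}
\sum_{k\ge0}\sum_{\theta=1}^M\omega_k(\theta)\,
\P(i\text{ is highest in }T_\theta\text{ under }\rho_k)
&=\sum_{k\ge0}\sum_{\theta=1}^M\omega_k(\theta)\,\P(J_\theta=i)\\
&=\phi_i(u).
\end{align*}
The first equality applies Proposition~\ref{prop:token} for each $k$. The second uses $\sum_k\omega_k(\theta)=1$ and \eqref{eq:levels}.

Fix $k$ and a rank below those of $D$, and condition on the remaining set $B$. This set is independent of the shift, the actual order, and the tape for the current step. If $u(B)=0$, the step is never needed. Otherwise it is performed with probability at most $\beta_k(B)$, and it then uses at most $(n-1)^2/\alpha_k(B)$ simulated orders in expectation. By Proposition~\ref{prop:ratio}, the expected number of simulated orders for $u$ is at most
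\[
n(n-1)^2\sum_{k\ge0}\min\{6,2^{R+n-k}\}
\le n(n-1)^2\bigl(6(R+n)+2\bigr).
\]
The blocks before $I_R$ contain at least $n(w_R-1)$ levels. Thus $M\ge w_R$, which gives $R<n(1+\log_2M)$. The last display is therefore $O(n^4\log(2M))$. Each performed step also queries $u(B)$ once, and this can be charged to its first simulated order. Multiplying by $O(\log n)$ queries per order and summing over at most $n+1$ basic games gives the stated cost.

For the running time, the levels crossed on one edge within one block share a recipient and can be paid together. A simulated level is drawn by choosing a block $r\le\min\{k,R\}$ with integer weight $2^r|I_r\cap\{1,\ldots,u(B)\}|$, and then a uniform element of that intersection. These weights have $O(R+\log(2M))$ bits. All draws can be made exactly from fair bits by rejection, in expected polynomial time, and updating a composition of maps takes $O(n)$ operations. The expected running time is polynomial in both parts.

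\paragraph{Deterministic procedures.}
Let $t=\lfloor n/2\rfloor$, and let $v(S)=1$ exactly when $1\in S$ and $|S|\ge t+1$. Player 1 is pivotal when she has at least $t$ predecessors, so $\phi_1(v)=1-t/n$. Let $\mathbf f$ be the flow that the procedure produces on $v$.

By always deferring, player 1 can ensure that she enters last. Nonnegativity and voluntariness then imply
\[
f_1(N-1,N)\le\phi_1(v)=1-\frac tn.
\]
This edge creates one unit of surplus. By budget balance, some $k\ne1$ receives
\begin{equation}
f_k(N-1,N)\ge\frac{t}{n(n-1)}\ge\frac1{2n}.
\label{eq:recipient}
\end{equation}

Fix any order ending with player 1, and let $q$ be the number of queries made on $v$ along it. Form $v'$ from $v$ by setting to zero the worth of every unqueried coalition of size $t+1$ that contains both 1 and $k$. These coalitions are minimal winning and $t+1<n$, so $v'$ is again a monotone simple game.

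Player $k$ can be pivotal in $v'$ only by completing a queried coalition of size $t+1$. Indeed, removing her from a larger winning coalition leaves a coalition that wins in $v$ and has not been altered. It follows that
\[
\phi_k(v')\le q\,\frac{t!\,(n-t-1)!}{n!}=\frac{q}{n\binom{n-1}{t}}.
\]

Along the fixed order, the procedure receives identical answers from $v$ and $v'$. Its flow for $v'$ therefore also satisfies \eqref{eq:recipient}. A uniform order uses the edge $(N-1,N)$ with probability $1/n$, and all other payments are nonnegative. Since the procedure implements the Shapley value on $v'$, we have $\phi_k(v')\ge1/(2n^2)$. Hence
\[
q\ge\frac1{2n}\binom{n-1}{t}.
\]
This holds on $v$ for every order ending with player 1. Those orders have total probability $1/n$, which proves part 3.

\end{document}
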